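\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\deferred}[1]{\noindent$\longrightarrow$ Proved in Section~\ref{#1}.\medskip}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\hzn}{hzn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\soc}{soc}
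\DeclareMathOperator{\sdp}{sdp}
\newcommand{\Kepi}{K\text{-}\epi}

\title{Conic formulations for composite functions:\\ lower bounds with and without $K$-convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convex analysis of a composite function $g\circ F$ can be based on (i) a $K$-epigraph of $F$, (ii) the perturbation function $g(F(x)+u)$, or (iii) the scalarizations $\ip{y}{F}$. Vielma recently developed the second approach and showed that the three convexity conditions are equivalent. We ask whether this equivalence, and the associated conjugate formula, remain valid when convexity is strengthened to having an exact conic extended formulation. For closed convex $g$ and $F$ continuous on a closed convex domain, they do if the horizon cone of $g$ is polyhedral. In general they do not, and we measure the failure in two examples where $g$ is the quadratic smoothing of the largest eigenvalue with parameter $\mu$. For $F(x)=xx^\top$ on the unit square, the smallest second-order cone formulation of the perturbation function has $\Theta(\mu^{-1/2})$ scalar variables. For a matrix-convex quartic $F$ on a cube, the smallest semidefinite formulation has $\Theta(\log(1/\mu))$ scalar variables. In both examples $g$ and the relevant scalarizations have formulations of bounded size, while no admissible $K$-epigraph has any formulation of the respective type.
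\end{abstract}

\section{Introduction}

Let $g$ be a closed proper convex function on $\R^m$, and let $F$ be a continuous map from a closed convex set $\dom(F)\subseteq\R^n$ to $\R^m$ whose range meets $\dom(g)$. The composite function $g\circ F$ is the slice $u=0$ of the \emph{perturbation function}
\[f(x,u):=g(F(x)+u).\]

The classical route to the convex analysis of $g\circ F$ (e.g.\ \cite{burke,gissler,pennanen}) uses a closed convex cone $K$ such that $g$ is $K$-increasing and the $K$-epigraph
\[\Kepi(F):=\{(x,z)\,:\,x\in\dom(F),\ z-F(x)\in K\}\]
is convex. We call such a cone \emph{admissible}. Vielma \cite{vielma} avoids the cone and assumes instead that $f$ is convex. Under a Slater condition, which is automatic for real-valued $g$, this gives
\begin{equation}\label{formula}
(g\circ F)^*(v)=\min_{y\in\R^m}\ \ip{y}{F}^*(v)+g^*(y).
\end{equation}
It is also shown in \cite[Sections 4 and 5.2]{vielma} that $f$ is convex if and only if an admissible cone exists, and if and only if the scalarization $\ip{y}{F}$ is convex for all $y\in\dom(g^*)$.

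To pass a function to a conic solver we need more than convexity. The function must be \emph{representable}: its epigraph must be a projection of the feasible set of a second-order cone program, or of a semidefinite program. Having fixed one of these two classes, the three convexity conditions have the following counterparts.
\begin{itemize}
\item[(R1)] $g$ is representable, and so is $\Kepi(F)$ for some admissible $K$.
\item[(R2)] $f$ is representable.
\item[(R3)] $g$ is representable, and the functions $\ip{y}{F}$ with $y\in\dom(g^*)$ have formulations of uniformly bounded size.
\end{itemize}
Two improvements of \cite{vielma} now suggest themselves: (i) that (R2) implies (R1), so that nothing is lost by modeling through a cone, and (ii) that (R3) implies (R2), so that \eqref{formula} turns formulations of its ingredients into a formulation of $(g\circ F)^*$.

We show that both improvements hold when the horizon cone of $g$ is polyhedral, which covers piecewise linear-quadratic $g$ and all cases with $m\le2$. Our main results show that both fail in general. The outer function in our examples is the quadratic smoothing $g_\mu$ of the largest eigenvalue, and we determine the size of the smallest formulation of $f$ up to a constant factor as $\mu\downarrow0$. Size is the number of scalar conic variables.
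\begin{center}
\begin{tabular}{llccc}
\hline
class & inner map $F$ & $g_\mu$ and $\ip{y}{F}$ & $f$ & $\Kepi(F)$, $K$ admissible\\
\hline
second-order & $xx^\top$ on $[0,1]^2$ & $O(1)$ & $\Theta(\mu^{-1/2})$ & $\infty$\\
semidefinite & a quartic on $[0,1]^{272}$ & $O(1)$ & $\Theta(\log(1/\mu))$ & $\infty$\\
\hline
\end{tabular}
\end{center}
For fixed $\mu>0$ we thus have (R2) without (R1), and for $\mu=0$ we get (R3) without (R2). The first example has $m=3$, which is the smallest possible value. Informally, a formulation of a $K$-epigraph must serve all multipliers $y$ at once. If $g$ is smooth, a point $(x,u)$ singles out the multiplier $\nabla g(F(x)+u)$, and a formulation of $f$ can adapt its auxiliary variables to it.

The closest earlier results are the non-representability theorems of Fawzi \cite{fawzi} and Scheiderer \cite{shadows}, and the sufficient conditions for representability in \cite{helton,nie,smooth}. To our knowledge, neither the separation of (R1) from (R2) nor the two rates were known.

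Section~\ref{notation} fixes notation. Section~\ref{kernels} collects the tools on formulations that we need for the main results in Section~\ref{composite}. Section~\ref{connection} draws the consequences for (R1)--(R3) and compares them with earlier work. The remaining proofs are in Section~\ref{omitted}.

\subsection{Notation and assumptions}\label{notation}

We keep the assumptions on $g$ and $F$ from the first paragraph. The functions $f$ and $\ip{y}{F}$ are $+\infty$ for $x\notin\dom(F)$, so they are closed and proper. We write $\Gamma_0$ for the class of closed proper convex functions and $\varphi^*$ for the conjugate of $\varphi$. The function $g$ is \emph{$K$-increasing} if $g(w)\le g(w+k)$ for all $w\in\R^m$ and $k\in K$. With $\hzn(g)$ the horizon cone of $g$, this holds if and only if
\begin{equation}\label{hzn}
K\subseteq-\hzn(g)=\{k\,:\,\ip{y}{k}\ge0\ \ \forall y\in\dom(g^*)\}
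\end{equation}
(see \cite[Sections 4 and 5.2]{vielma}). We also use the identity \cite[Section 3]{vielma}
\begin{equation}\label{fstar}
f^*(v,y)=\ip{y}{F}^*(v)+g^*(y).
\end{equation}

The space $\Sy^N$ of symmetric matrices carries the trace inner product and is identified with $\R^{N(N+1)/2}$. The norm $\|\cdot\|$ is Euclidean, $Q:=[0,1]^n$, and $\hat a:=(1,a)$ for a vector $a$. For a scalar or matrix polynomial $\varphi$ we let
\[D_\varphi(x,z):=\varphi(x)-\varphi(z)-\varphi'(z)(x-z).\]
In the scalar case, with $h=x-z$,
\begin{equation}\label{taylor}
D_\varphi(x,z)=h^\top H_\varphi(x,z)h,\qquad H_\varphi(x,z):=\int_0^1(1-s)\nabla^2\varphi(z+sh)\,ds,
\end{equation}
and $H_\varphi$ is polynomial in $x$, $z$ and the coefficients of $\varphi$.

\section{Conic formulations and kernels}\label{kernels}

The lemmas of this section are variants of known results. We give their short proofs in Section~\ref{proofs2} so that they are available in the form we use.

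\begin{definition}
A \emph{block space} is a product $\E=\Sy^{r_1}\times\dots\times\Sy^{r_l}$, viewed as a space of block-diagonal matrices, and $\E_+$ is its positive semidefinite cone. A \emph{formulation} of $C\subseteq\R^p$ is an affine subspace $\mathcal L\subseteq\R^p\times\E$ such that
\[C=\{\xi\,:\,(\xi,X)\in\mathcal L\text{ for some }X\in\E_+\}.\]
We let $\sdp(C)$ be the least $\dim\E$ over all formulations, and $\soc(C)$ the least $\dim\E$ over formulations with all $r_i\le2$. The value is $\infty$ if there is none. For a function, these terms refer to its epigraph.
\end{definition}

Statements with ``$\size$'' hold for both $\soc$ and $\sdp$, and \emph{representable} means of finite size. The cone $\Sy^2_+$ is a three-dimensional second-order cone, and a second-order cone of dimension $p$ has $\soc$ size $O(p)$ \cite{bental}. Arbitrary real coefficients are allowed, and free auxiliary variables cost nothing because they can be projected out of $\mathcal L$. Hence size does not increase under affine images and preimages, and it is subadditive under intersections.

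\subsection{Factorizations}

\begin{definition}
A \emph{kernel} is a real function $k(\xi;\eta)$ on a product $\mathcal X\times\mathcal Y$. A \emph{factorization} of $k$ in $\E$ is a pair of maps $A:\mathcal X\to\E_+$ and $B:\mathcal Y\to\E_+$ with $k(\xi;\eta)=\ip{A(\xi)}{B(\eta)}$. The least $\dim\E$ defines $\sdp(k)$ and $\soc(k)$ as above.
\end{definition}

We use the following rules without further mention. The size of kernels is subadditive. It does not increase if we change variables in each argument separately, or multiply by a nonnegative function of one argument. Hence, if the domain is partitioned into finitely many rectangles (product sets), the size is at most the sum of the sizes on the rectangles. Finally,
\[\Big(\sum_{i=1}^r\alpha_i(\xi)\beta_i(\eta)\Big)^2=\ip{\alpha\alpha^\top}{\beta\beta^\top}\]
needs one block of order $r$. In particular, $(\alpha(\xi)-\beta(\eta))^2$ needs one block of order two.

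For $\varphi\in\Gamma_0$, let $G_\varphi(x;v):=\varphi(x)+\varphi^*(v)-\ip{v}{x}$ on $\dom(\varphi)\times\dom(\varphi^*)$. The next lemma is a version of the factorization theorem of \cite{gouveia,yannakakis}.

\begin{lemma}\label{factor}
If $\varphi\in\Gamma_0$, then $\size(G_\varphi)\le\size(\varphi)+1$ and $\size(\varphi)\le\size(G_\varphi)+1$. In particular, $\size(\varphi^*)\le\size(\varphi)+2$.
\end{lemma}

Factorizations can be rescaled to have bounded factors, as observed in \cite{briet}.

\begin{lemma}\label{rescale}
If $\mathcal Y$ is finite and $k$ has a factorization in $\E$, then, after shrinking or deleting blocks, it has one with $I\in\conv B(\mathcal Y)$ and $\tr B(\eta)\le\dim\E$ for all $\eta$. For this factorization, $\tr A(\xi)\le\max_\eta k(\xi;\eta)$.
\end{lemma}

\subsection{A local criterion}

Call a kernel \emph{separable} if it is a finite sum of products $\alpha(\xi)\beta(\eta)$ of continuous functions. The following lemma is an elementary form of an argument of Scheiderer \cite[Section 3]{smooth}.

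\begin{lemma}\label{local}
Let $\mathcal X$ and $\mathcal Y$ be compact metric spaces.
\begin{enumerate}
\item A kernel that has finite size on a product neighborhood of each point has finite size.
\item Let $k=e^\top He$, where the vector $e$ and the symmetric matrix $H$ have separable entries and $H(\xi_0;\eta_0)\succ0$. Then $k$ has finite $\sdp$ size near $(\xi_0,\eta_0)$. It has finite $\soc$ size there if each entry of $e$ has the form $\alpha(\xi)-\beta(\eta)$.
\end{enumerate}
In particular (take $e=1$), a strictly positive separable kernel has finite $\soc$ size.
\end{lemma}

\section{Composite functions}\label{composite}

Let $\Delta:=\{Y\in\Sy^N\,:\,Y\succeq0,\ \tr Y=1\}$, and for $\mu\ge0$ let
\[g_\mu(W):=\max_{Y\in\Delta}\Big\{\ip{Y}{W}-\frac\mu2\|Y\|^2\Big\}.\]
Then $g_0=\lambda_{\max}$, and $g_\mu$ is its quadratic smoothing \cite{nesterov}. The conjugate $g_\mu^*$ has domain $\Delta$ and equals $\frac\mu2\|\cdot\|^2$ there.

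In this section $F$ is an $\Sy^N$-valued polynomial restricted to $\dom(F)=Q$, such that $\ip{Y}{F}$ is convex for all $Y\succeq0$. Then
\[f_\mu(x,U):=g_\mu(F(x)+U)\]
belongs to $\Gamma_0$, and \eqref{formula} holds because $g_\mu$ is real-valued. The size of $f_\mu$ is governed by the kernel
\[k_\mu(x,V;z,Y):=\ip{Y}{D_F(x,z)}+\frac\mu2\|V-Y\|^2\quad\text{on }(Q\times\Delta)\times(Q\times\Delta).\]

\begin{lemma}\label{reduction}
Let $\size=\sdp$, or let $\size=\soc$ and $N=2$. There is a constant $C$ such that, for all $\mu\ge0$,
\[\size(g_\mu)\le C\quad\text{and}\quad\size(k_\mu)-1\le\size(f_\mu)\le\size(k_\mu)+C.\]
\end{lemma}
\deferred{proofs3}

For the upper bounds we need coordinates on $\Delta$. By taking a Schur complement, each $Y\in\Delta$ with $Y_{11}>0$ can be written as
\begin{equation}\label{schur}
Y=\tau\hat a\hat a^\top+\diag(0,\Sigma),\qquad\tau=Y_{11},\quad a=(Y_{21},\dots,Y_{N1})/Y_{11},\quad\Sigma\succeq0.
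\end{equation}

\begin{lemma}\label{chart}
For $\tau_0\in(0,1)$ there are a constant $c>0$ and a bounded map $V\mapsto w$ from $\Delta$ to $\R^{N-1}$ such that the kernel
\[\chi(V;Y):=\|V-Y\|^2-c\,\tau\|w-a\|^2\]
has finite $\soc$ size on $\Delta\times\{Y\in\Delta\,:\,Y_{11}\ge\tau_0\}$.
\end{lemma}
\deferred{proofs3}

\subsection{Second-order cone formulations}

Our first inner map is one of the standard examples of $K$-convexity (e.g.\ \cite{gissler}).

\begin{theorem}\label{thmsoc}
Let $n=N=2$ and $F(x)=xx^\top$ on $[0,1]^2$. There are constants $c_1,c_2>0$ such that
\[c_1\mu^{-1/2}\le\soc(f_\mu)\le c_2\mu^{-1/2}\qquad\forall\mu\in(0,1/2].\]
\end{theorem}
\begin{proof}
By Lemma~\ref{reduction}, and since $\soc(f_\mu)\ge1$, it suffices to prove such bounds for $k_\mu=h^\top Yh+\frac\mu2\|V-Y\|^2$, where $h=x-z$.

\emph{Upper bound.} One of $Y_{11},Y_{22}$ is at least $1/2$, so by symmetry we may restrict to $Y_{11}\ge1/2$. Use \eqref{schur} and Lemma~\ref{chart}, and put $\lambda=\sqrt{c\mu/2}$. Then
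\[k_\mu=\tau\big[(h_1+ah_2)^2+\lambda^2(w-a)^2\big]+\Sigma h_2^2+\frac\mu2\chi,\]
and the last two terms have bounded size. Partition the range of $x_2$ into $\lceil1/\lambda\rceil$ intervals of length at most $\lambda$. On one of them, write $x_2=s_0+\lambda s$ with $s_0$ fixed and $s\in[0,1]$, and let
\[e_1=(x_1+\lambda sw)-\big(z_1+a(z_2-s_0)\big),\qquad e_2=\lambda w-\lambda a.\]
Each $e_i$ is a function of $(x,V)$ minus a function of $(z,Y)$, and $h_1+ah_2=e_1-se_2$. The term in brackets is therefore
\[(e_1-se_2)^2+e_2^2=(1-s)e_1^2+s(e_1-e_2)^2+(1-s+s^2)e_2^2.\]
This needs three blocks of order two per interval, so $\soc(k_\mu)=O(\mu^{-1/2})$.

\emph{Lower bound.} Let $\Omega=(0,\frac12)\times(\frac12,1)$ and $Y(a)=\hat a\hat a^\top/(1+a^2)$. For $s\in[0,1]$ and $p,p'\in\Omega$, substitute
\[x=(p_2-sp_1,\,s),\quad V=Y(p_1),\quad z=(p_2',0),\quad Y=Y(p_1')\]
into $k_\mu$ and multiply by $1+(p_1')^2$. Since $\|Y(w)-Y(a)\|^2=2(w-a)^2/((1+w^2)(1+a^2))$, we get
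\[k(s,p;p')=(d_2-sd_1)^2+\frac{\mu}{1+p_1^2}\,d_1^2,\qquad d=p-p'.\]
Suppose $k=\sum_i\ip{A_i(s,p)}{B_i(p')}$ with blocks of order at most two.

We first make $B$ regular. Choose finitely many points $\xi_j$ such that the $A(\xi_j)$ span all values of $A$. Then $B(p')$ can be replaced by any $B\in\E_+$ with $\ip{A(\xi_j)}{B}=k(\xi_j;p')$ for all $j$. This condition on $(p',B)$ is semialgebraic, so $B$ can be chosen semialgebraic, and it is then $C^1$ on a nonempty open set \cite[Chapters 6 and 7]{dries}. After shrinking this set, each $B_i$ has constant rank on it. Fix $p$ in this set.

As $k(s,p;p)=0$, we have $\ip{A_i(s,p)}{B_i(p)}=0$ for all $i$ and $s$. If $B_i$ is zero or positive definite, the $i$th term therefore vanishes for $p'$ near $p$. Otherwise, the block has order two and $B_i=b_ib_i^\top$ near $p$ for a nonvanishing $C^1$ vector $b_i$. In this case $A_i(s,p)=\alpha_i(s)\nu_i\nu_i^\top$, where $\alpha_i(s)\ge0$ and $\nu_i$ is a unit vector orthogonal to $b_i(p)$. The $i$th term is then
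\[\alpha_i(s)\ip{\nu_i}{b_i(p')}^2=\alpha_i(s)\ell_i(d)^2+o(\|d\|^2),\]
for a linear form $\ell_i$ that does not depend on $s$. Each $\ell_i$ is a multiple of $d_1$ or of $d_2-t_id_1$ for some $t_i\in\R$. Comparing second-order terms shows that for every $s\in[0,1]$ there are $\beta_0,\beta_i\ge0$ with
\[(d_2-sd_1)^2+\frac{\mu}{1+p_1^2}\,d_1^2=\beta_0d_1^2+\sum_i\beta_i(d_2-t_id_1)^2\qquad\forall d\in\R^2.\]
Taking $d=(0,1)$ gives $\sum_i\beta_i=1$, and taking $d=(1,s)$ gives $\sum_i\beta_i(s-t_i)^2\le\mu$. Hence every $s\in[0,1]$ is within $\sqrt\mu$ of some $t_i$, and there are at least $1/(2\sqrt\mu)$ blocks.
\end{proof}

\subsection{Semidefinite formulations}

The constraint $xx^\top\preceq Z$ is a linear matrix inequality, so the semidefinite case needs another inner map. Blekherman \cite{blekherman} proved that there are convex quartic forms that are not sums of squares, and Saunderson \cite[Theorem 1.2]{saunderson} gave an explicit one in $n=272$ variables. Let $P_0$ be any such form. The cone of sums of squares is closed, so we can fix $\varepsilon_0>0$ such that
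\[P(x):=P_0(x)+2\varepsilon_0\|x\|^4\]
is not a sum of squares. Note that $\nabla^2P(x)\succ0$ for $x\ne0$. Let $N=n+1$ and
\begin{equation}\label{quartic}
F(x):=\begin{pmatrix}P(x)&-\frac12\nabla P(x)^\top\\[2pt]-\frac12\nabla P(x)&\frac12\nabla^2P(x)\end{pmatrix}.
\end{equation}
Expanding $P(x-a)$ through the symmetric $4$-linear form of $P$ gives
\begin{equation}\label{translate}
\hat a^\top F(x)\hat a=P(x-a)+\ip{\nabla P(a)}{x}-P(a),\qquad(0,a)^\top F(x)(0,a)=\tfrac12x^\top\nabla^2P(a)x.
\end{equation}
Hence $\ip{Y}{F}$ is convex for all $Y\succeq0$. Moreover, its Hessian at $x$ is positive definite unless $Y$ is a multiple of $\hat x\hat x^\top$.

\begin{theorem}\label{thmsdp}
Let $F$ be given by \eqref{quartic} on $[0,1]^n$. There are constants $c_1,c_2>0$, depending only on $P$, such that
\[c_1\log(1/\mu)\le\sdp(f_\mu)\le c_2\log(1/\mu)\qquad\forall\mu\in(0,1/2].\]
\end{theorem}

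The two bounds rest on the following propositions.

\begin{proposition}\label{lower}
There is a constant $C>1$ such that, for $\varepsilon\in(0,1]$, the $\sdp$ size $s$ of the kernel $(x;a)\mapsto P(x-a)+\varepsilon$ on $Q\times Q$ satisfies $C^s\ge1/\varepsilon$.
\end{proposition}
\deferred{prooflower}

\begin{proposition}\label{upper}
For $R\ge2$, the kernel
\[\kappa(x,w;z,a):=D_P(x-a,z-a)+\|w-a\|^2,\qquad x,w,z,a\in[-R,R]^n,\]
has $\sdp$ size $O(\log R)$.
\end{proposition}
\deferred{proofupper}

\begin{proof}[Proof of Theorem~\ref{thmsdp}]
As before, it suffices to bound $\sdp(k_\mu)$, and we may assume $\mu\le1/n$ in the lower bound.

\emph{Lower bound.} For $a\in Q$, substitute $V=I/(n+1)$, $z=a$ and $Y=\hat a\hat a^\top/\|\hat a\|^2$ into $k_\mu$, and multiply by $\|\hat a\|^2$. By \eqref{translate} the result is $P(x-a)+\theta(a)$ with $0\le\theta(a)\le n\mu$. Hence $P(x-a)+n\mu$ has size at most $\sdp(k_\mu)+1$, and Proposition~\ref{lower} applies.

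\emph{Upper bound.} Let $\tau_0=1/(n+2)$. If $Y\in\Delta$ and $Y_{11}\le\tau_0$, then $Y$ is not a multiple of $\hat x\hat x^\top$ for any $x\in Q$. By \eqref{taylor} and Lemma~\ref{local}, the kernel $\ip{Y}{D_F(x,z)}$ has finite size on this compact part of the domain. So does $\|V-Y\|^2$, and thus $k_\mu$ has bounded size there.

For $Y_{11}\ge\tau_0$, use \eqref{schur}, \eqref{translate} and Lemma~\ref{chart}, and put $\lambda=\sqrt{c\mu/2}$. Then
\[k_\mu=\tau\lambda^4\,\kappa\Big(\frac x\lambda,\frac w\lambda;\frac z\lambda,\frac a\lambda\Big)+(x-z)^\top M(\Sigma)(x-z)+\frac\mu2\chi,\]
where $M(\Sigma)\succeq0$. The second term equals $\ip{\hat x\hat x^\top}{B(z,Y)}$ for some $B(z,Y)\succeq0$, so the last two terms have bounded size. Since $x,w,z,a$ are bounded, Proposition~\ref{upper} applies to the first term with $R=O(\mu^{-1/2})$.
\end{proof}

\section{Connection of Theorems~\ref{thmsoc} and \ref{thmsdp} to K-convexity}\label{connection}

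We first record which implications between (R1), (R2) and (R3) do hold.

\begin{proposition}\label{positive}
Let $f$ be convex. For every admissible $K$,
\begin{equation}\label{viaK}
\size(f)\le\size(g)+\size(\Kepi(F)).
\end{equation}
In addition, \textup{(R1)} $\Rightarrow$ \textup{(R2)} $\Rightarrow$ \textup{(R3)}. If $\hzn(g)$ is polyhedral, then all three are equivalent.
\end{proposition}
\deferred{proofs4}

The cone $\hzn(g)$ is polyhedral if $m\le2$. By \eqref{hzn}, it is also polyhedral if $g$ is piecewise linear-quadratic, because $\dom(g^*)$ is then a polyhedron \cite[Theorem 11.14]{rockafellar}. Without this hypothesis both converses fail.

\begin{corollary}\label{separation}
Let $\size=\soc$ and $F$ be as in Theorem~\ref{thmsoc}, or let $\size=\sdp$ and $F$ be as in Theorem~\ref{thmsdp}. Then:
\begin{enumerate}
\item The sizes of $g_\mu$ for $\mu\ge0$ and of $\ip{Y}{F}$ for $Y\in\Delta$ are bounded by one constant.
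\item For $g=g_\mu$ with $0<\mu\le1/2$, \textup{(R2)} holds, but no admissible $K$-epigraph is representable.
\item For $g=\lambda_{\max}$, \textup{(R3)} holds and \textup{(R2)} fails.
\end{enumerate}
\end{corollary}
\begin{proof}
The first statement follows from Lemma~\ref{reduction} and from (R2) $\Rightarrow$ (R3) for $\mu=1/2$. By \eqref{hzn}, the admissible cones for $(g_\mu,F)$ do not depend on $\mu$. If one of them had a representable $K$-epigraph, then \eqref{viaK} would bound $\size(f_\mu)$ independently of $\mu$, contrary to the theorems. For the last statement, note that $K=\Sy^N_+$ is admissible and that its $K$-epigraph is $\{(x,Z)\,:\,x\in Q,\ \lambda_{\max}(F(x)-Z)\le0\}$, which is an affine preimage of the epigraph of the perturbation function.
\end{proof}

\subsection{Changing the outer function, and the conjugate formula}

In \cite{burke,pennanen}, $g$ only needs to be $K$-increasing at points of the range of $F$. Moreover, \cite[Section 4.2]{vielma} shows how to benefit from modifying $g$ outside this range. Neither device removes the separation. To see this, replace $F$ by
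\[\tilde F(x,U):=F(x)+U.\]
This map is onto, so the two notions of monotonicity coincide and $g$ is determined by $g\circ\tilde F$. The admissible cones and the sizes of the scalarizations are unchanged. The new perturbation function is $f_\mu(x,U+U')$, and $\Kepi(F)$ is a slice of $\Kepi(\tilde F)$. Hence Corollary~\ref{separation} also holds for $\tilde F$.

The same map shows the limits of \eqref{formula}. By Lemma~\ref{factor}, the ingredients $g_\mu^*$ and $\ip{Y}{\tilde F}^*$, $Y\in\Delta$, have uniformly bounded size. However, $g_\mu\circ\tilde F=f_\mu$. So the left-hand side of \eqref{formula} has $\soc$ size $\Theta(\mu^{-1/2})$ in the first example and $\sdp$ size $\Theta(\log(1/\mu))$ in the second. For $\mu=0$ it has no formulation of the respective type.

\subsection{Comparison with existing results}

Fawzi \cite{fawzi} proved that $\Sy^3_+$ has no second-order cone formulation (see also \cite{averkov}). Since $\{(x,Z):xx^\top\preceq Z\}$ is a slice of $\Sy^3_+$, the non-representability statements in the first example are essentially his theorem. What Theorem~\ref{thmsoc} adds is that every amount of smoothing restores representability, and the exact order of the cost.

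Scheiderer \cite{shadows} found the first convex semialgebraic sets without semidefinite formulations. His obstruction uses translates of a form that is not a sum of squares, and Proposition~\ref{lower} is a quantitative version of it for our form $P$. The regular selection of factors in the proof of Theorem~\ref{thmsoc} also follows \cite{separable,shadows}. Lower bounds through algebraic degree \cite{safey} cannot give our rates, since the epigraphs of the $f_\mu$ form a single semialgebraic family and so have bounded degree.

Nie \cite[Theorem 2.2]{nie} proved that a strictly feasible polynomial matrix inequality is semidefinite representable if it is matrix sos-concave. The polynomial $Z-F(x)$, with $F$ from \eqref{quartic}, is matrix concave on the whole space. Thus Corollary~\ref{separation} shows that matrix concavity alone is not enough.

\section{Omitted Proofs}\label{omitted}

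\subsection{Proofs from Section~\ref{kernels}}\label{proofs2}

\begin{proof}[Proof of Lemma~\ref{factor}]
For $v\in\dom(\varphi^*)$ let $\ell_v(x,t)=t+\varphi^*(v)-\ip{v}{x}$. Then $\epi(\varphi)$ is the set on which all $\ell_v$ are nonnegative.

Take a formulation $\mathcal L$ of $\epi(\varphi)$. Restricting each block to the range of a feasible $X$ of maximal rank, we may assume that some feasible $X$ is positive definite. By conic duality there is $B(v)\in\E_+$ such that $\ell_v(x,t)-\ip{X}{B(v)}\ge0$ on $\mathcal L$. An affine function that is bounded below on $\mathcal L$ is constant, say equal to $\beta(v)\ge0$. If $A(x)$ is a feasible $X$ for the point $(x,\varphi(x))$, then $G_\varphi(x;v)=\ip{A(x)}{B(v)}+\beta(v)$.

Conversely, if $G_\varphi=\ip{A}{B}$, then $\epi(\varphi)$ is the set of $(x,t)$ for which some $X\in\E_+$ and $\sigma\ge0$ satisfy the affine equations $\ell_v(x,t)=\ip{X}{B(v)}+\sigma$ for all $v$. The last claim holds because $G_{\varphi^*}$ is the transpose of $G_\varphi$.
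\end{proof}

\begin{proof}[Proof of Lemma~\ref{rescale}]
Compress each block to the range of $\sum_\eta B(\eta)$. Then a maximizer $\bar B$ of the determinant on $\conv B(\mathcal Y)$ is positive definite. Replace $A$ by $\bar B^{1/2}A\bar B^{1/2}$ and $B$ by $\bar B^{-1/2}B\bar B^{-1/2}$, so that $\bar B=I$. First-order optimality gives $\tr B(\eta)\le\tr I\le\dim\E$. Finally, $\tr A(\xi)=\ip{A(\xi)}{I}$ is a convex combination of the values $k(\xi;\eta)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{local}]
For the first part, use a Lebesgue number to partition $\mathcal X$ and $\mathcal Y$ into finitely many sets such that each product of two of them lies in one of the neighborhoods.

For the second part, let $l$ be the length of $e$, let $H_0=H(\xi_0;\eta_0)$ and $E=H-H_0$, and choose $c>0$ with $H_0\succeq clI$. Then
\[e^\top He=e^\top(H_0-clI)e+\frac14\sum_{i,j}\big[(c+E_{ij})(e_i+e_j)^2+(c-E_{ij})(e_i-e_j)^2\big].\]
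Since $\pm E_{ij}$ is separable and vanishes at $(\xi_0,\eta_0)$, it is a finite sum of products $\alpha_r\beta_r$ in each of which one factor vanishes at this point. On a small neighborhood we thus have $|\alpha_r|\le a_r$ and $|\beta_r|\le b_r$ for constants with $\sum_ra_rb_r\le c$. The identity
\[a_rb_r+\alpha_r\beta_r=\tfrac12(a_r+\alpha_r)(b_r+\beta_r)+\tfrac12(a_r-\alpha_r)(b_r-\beta_r)\]
shows that $c\pm E_{ij}$ is a finite sum of products of nonnegative functions. So $k$ is locally a finite sum of terms $\alpha(\xi)\beta(\eta)\ell(e)^2$, with $\alpha,\beta\ge0$ and $\ell$ a linear form with constant coefficients. Each term needs one block, which has order two under the additional hypothesis.
\end{proof}

\subsection{Proofs from Section~\ref{composite}}\label{proofs3}

\begin{proof}[Proof of Lemma~\ref{reduction}]
By \eqref{fstar}, with $W=F(x)+U$,
\[G_{f_\mu}(x,U;v,Y)=G_{\ip{Y}{F}}(x;v)+G_{g_\mu}(W;Y).\]
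Let $z=z(v,Y)\in Q$ attain the supremum that defines $\ip{Y}{F}^*(v)$. Then $\nu=v-\nabla\ip{Y}{F}(z)$ is normal to $Q$ at $z$, so
\[G_{\ip{Y}{F}}(x;v)=\ip{Y}{D_F(x,z)}+\sum_i\big[\nu_i^+(1-x_i)+\nu_i^-x_i\big].\]
Let $V=V(W)\in\Delta$ attain the maximum that defines $g_\mu(W)$. Optimality gives $\ip{V}{W-\mu V}=\lambda_{\max}(W-\mu V)$, so
\[G_{g_\mu}(W;Y)=\frac\mu2\|V-Y\|^2+\ip{\lambda_{\max}(W-\mu V)I-(W-\mu V)}{Y}.\]
The last term needs one block of order $N$. Both upper bounds now follow from Lemma~\ref{factor}. For the lower bound, the substitution $U=\mu V-F(x)$ and $v=\nabla\ip{Y}{F}(z)$ turns $G_{f_\mu}$ into $k_\mu$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{chart}]
If $V_{11}\ge\tau_0/2$, let $w=(V_{21},\dots,V_{N1})/V_{11}$. Then
\[w_i-a_i=\big[(V-Y)_{i+1,1}-a_i(V-Y)_{11}\big]/V_{11}.\]
So $w-a=Te$, where $e$ lists the entries of $V-Y$ and $T$ is bounded and separable. Hence $\chi=e^\top(I-c\tau T^\top T)e$, and Lemma~\ref{local} applies for small $c$. If $V_{11}<\tau_0/2$, let $w=0$. On the closure of this part of the domain $\|V-Y\|^2\ge\tau_0^2/4$, so $\|V-Y\|^2-c\tau\|a\|^2$ is strictly positive and separable for small $c$.
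\end{proof}

\subsubsection{The lower bound for semidefinite formulations}\label{prooflower}

We show that a small factorization has a square root that is nearly quadratic on some cube that is not too small. Deducing such regularity from a bound on the number of solutions is in the spirit of \cite{yomdin}.

\begin{proof}[Proof of Proposition~\ref{lower}]
Assume $s<\infty$. All constants below depend only on $P$.

\emph{Step 1: a finite obstruction.} Let $\mathcal G=\{0,\dots,4\}^n$. We claim that there is $\zeta>0$ such that no map $\psi$ from $\mathcal G$ to a Euclidean space has both of the following properties:
\begin{itemize}
\item[(a)] $\big|\|\psi(j)\|^2-P(j)\big|\le\zeta$ for all $j\in\mathcal G$;
\item[(b)] all third differences of $\psi$ along coordinate directions have norm at most $\zeta$.
\end{itemize}
The values of $\psi$ span a space of dimension at most $5^n$ and are bounded by (a). So if the claim failed, compactness would give such a map for $\zeta=0$. By (b), it is the restriction of a polynomial map of degree at most two in each variable. Then $\|\psi\|^2-P$ has degree at most four in each variable and vanishes on $\mathcal G$, so it is zero. This makes $P$ a sum of squares, a contradiction.

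\emph{Step 2: a canonical factor.} Let $M\ge8$ be an integer to be chosen later, $\delta=1/M$, and $\Lambda=\delta\{0,\dots,M\}^n$. Restrict $a$ to $\Lambda$ and take the factorization of Lemma~\ref{rescale}, with $\dim\E\le s$. For $x\in Q$ consider the set of $X\in\E_+$ such that
\begin{equation}\label{fiber}
\ip{X}{B(a)}=P(x-a)+\varepsilon(1+\tr B(a))\qquad\forall a\in\Lambda.
\end{equation}
It contains $A(x)+\varepsilon I\succ0$. Its elements have trace at most $C_1s$, because $I\in\conv B(\Lambda)$ and $\tr B(a)\le s$. Let $X(x)$ be its unique element of maximal determinant, and let $R(x)=X(x)^{1/2}$.

Let $\mathcal B$ be the span of $B(\Lambda)$, with basis $B(a_1),\dots,B(a_l)$. A positive definite solution $X$ of \eqref{fiber} is the maximizer if and only if $X^{-1}\in\mathcal B$. Hence $(R(x),X(x)^{-1})$ is the only solution $(R,S)\in\E\times\mathcal B$ with $R\succ0$ of
\begin{equation}\label{system}
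RSR=I,\qquad\ip{R^2}{B(a_i)}=P(x-a_i)+\varepsilon(1+\tr B(a_i)),\quad i=1,\dots,l.
\end{equation}
This system has at most $2s$ equations, as many as unknowns, each of degree at most four in $(x,R,S)$.

Its Jacobian in $(R,S)$ is nonsingular at this solution. Indeed, let $(\dot R,\dot S)$ be in the kernel and $\dot X=R\dot R+\dot RR$. The first equation gives $\dot X=-R^2\dot SR^2$, and the others give $\dot X\perp\mathcal B$. Thus $0=\ip{\dot X}{\dot S}=-\|R\dot SR\|^2$. So $\dot S=0$ and $\dot X=0$, and $\dot R=0$ since $R\succ0$. By the implicit function theorem, $R$ is analytic on $Q$.

\emph{Step 3: counting solutions.} Fix a segment $x(t)$, $t\in[0,1]$, that crosses $Q$ in a coordinate direction, and let $r_0(t)$ be one entry of $R(x(t))$. Define $r_{k+1}(t)=r_k(t+\delta)-r_k(t)$, so that $r_k$ is analytic on $[0,1-k\delta]$. We claim that, for $k\le2$, either $r_k$ is constant or it takes each value at most $Z:=4^{6s}$ times.

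To see this, write \eqref{system} for each of $x(t),\dots,x(t+k\delta)$, with separate unknowns, and add the linear equation that prescribes the value of $r_k$. With $t$ as a further unknown, this is a square system of one linear equation and at most $6s$ equations of degree at most four. Each $t$ at which the value is taken gives a solution. By Step 2, near this solution the copies of \eqref{system} define a complex curve parametrized by $t$. If $r_k$ is not constant, the solution is therefore isolated over $\mathbb C$. By B\'ezout's inequality \cite[Example 12.3.1]{fulton}, the number of isolated solutions is at most the product of the degrees. This proves the claim.

\emph{Step 4: a cube with small third differences.} Let
\[\eta=\frac1{8ns\,10^n},\qquad T_k=\sqrt{C_1s}\,\Big(\frac{2Z}{\eta M}\Big)^k,\]
and let $b_k$ be the number of $j\in\{0,\dots,M-k\}$ with $|r_k(j\delta)|>T_k$. Then $b_0=0$, because $\|R\|^2=\tr X$. For $k\le2$ and all but $2b_k$ indices $j$, the open interval between $r_k(j\delta)$ and $r_k((j+1)\delta)$ lies in $[-T_k,T_k]$. By Step 3 and the intermediate value theorem, these intervals cover each point at most $Z$ times. Their total length is thus at most $2ZT_k$, so at most $\eta M$ of them are longer than $T_{k+1}$. Hence $b_{k+1}\le2b_k+\eta M$, and $b_3\le7\eta M$.

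There are $n(M+1)^{n-1}$ grid lines and at most $s$ distinct entries. So at most $7\eta ns(M+1)^n$ points of $\Lambda$ are the starting point of a third difference of $R$ with an entry of absolute value above $T_3$. Each such point lies in at most $5^n$ of the translates $a+\delta\mathcal G\subseteq\Lambda$, and there are $(M-3)^n\ge2^{-n}(M+1)^n$ translates. By the choice of $\eta$, some translate contains no such point.

\emph{Step 5: conclusion.} For this translate, let $\psi(j)=M^2B(a)^{1/2}R(a+\delta j)$. By \eqref{fiber} and the homogeneity of $P$,
\[0\le\|\psi(j)\|^2-P(j)\le\varepsilon(1+s)M^4.\]
The third differences of $\psi$ have norm at most $M^2\sqrt s\sqrt{2s}\,T_3\le C_2^s/M$. Choose $M=\max\{8,\lceil C_2^s/\zeta\rceil\}$. Then (b) holds, so (a) fails, and $\varepsilon(1+s)M^4>\zeta$. Since $s\ge1$, this gives $1/\varepsilon\le C^s$.
\end{proof}

\subsubsection{The upper bound for semidefinite formulations}\label{proofupper}

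Throughout, $h=x-z$, $d=w-a$ and $t=z-a$, so that $\kappa=q_t(h)+\|d\|^2$ with $q_t(h):=D_P(t+h,t)$. Direct expansion, with $b=\ip{h}{t}$, gives
\begin{equation}\label{sos}
D_{\|\cdot\|^4}(t+h,t)=\tfrac14\big(\|h\|^4+\|h\|^2\|t\|^2\big)+\Big[\tfrac34\big(\|h\|^2+\tfrac83b\big)^2+\tfrac5{12}b^2+\tfrac74\big(\|h\|^2\|t\|^2-b^2\big)\Big].
\end{equation}
The term in square brackets is a sum of squares of polynomials, by Lagrange's identity. Since $P_0$ is convex, it follows from \eqref{sos} and \eqref{taylor} that
\begin{equation}\label{twosided}
\tfrac{\varepsilon_0}{2}\big(\|t\|^2\|h\|^2+\|h\|^4\big)\le q_t(h)\le C\big(\|t\|^2\|h\|^2+\|h\|^4\big).
\end{equation}

\begin{lemma}\label{bounded}
The kernel $\kappa$ has finite $\sdp$ size on bounded rectangles.
\end{lemma}
\begin{proof}
Let $P_1=P_0+\varepsilon_0\|\cdot\|^4$. We first show that $D_{P_1}$ has finite size on $\R^n\times\R^n$ (cf.\ \cite{helton}). On the product of the compact set $\{P_1=1\}$ with itself we have $H_{P_1}\succ0$, so Lemma~\ref{local} applies there. For $p,p'$ in this set and $\alpha,\beta\ge0$, Euler's identity gives
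\[D_{P_1}(\alpha p,\beta p')=(\alpha^2-\beta^2)^2+2\beta^2(\alpha-\beta)^2+\alpha\beta^3D_{P_1}(p,p'),\]
which extends the conclusion to the whole space.

By Lemma~\ref{local}, it suffices to treat $\kappa$ near its zeros, which are the points with $h=d=0$. If $t\ne0$ at such a point, then \eqref{taylor} and Lemma~\ref{local} apply with $e=(h,d)$.

It remains to treat points with $h=d=t=0$. Since $x-w=t+h-d$,
\begin{align*}
\kappa&=D_{P_1}(x-w,z-a)+\varepsilon_0D_{\|\cdot\|^4}(t+h,t)+\|d\|^2+E,\\
E&:=D_{P_1}(t+h,t)-D_{P_1}(t+h-d,t).
\end{align*}
The first term has finite size, because $x-w$ depends only on the first argument of $\kappa$ and $z-a$ only on the second. Let $e$ list all $d_i$, $h_ih_j$ and $h_it_j$. Each monomial of the quartic form $E(t,h,d)$ has degree at least one in $d$ and at most two in $t$. It is therefore a product of two entries of $e$ and a monomial of positive degree. Hence $E=e^\top H_1e$ for a symmetric polynomial matrix $H_1$ that vanishes at $h=d=t=0$. By \eqref{sos}, the last three terms of $\kappa$ equal a sum of squares of polynomials plus
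\[e^\top\big(\diag(I,\tfrac{\varepsilon_0}4I)+H_1\big)e,\]
and Lemma~\ref{local} applies.
\end{proof}

We pass from bounded sets to large ones by folding the variables one scale at a time, an idea that goes back to \cite{bental}. Fix $\gamma\in(0,1]$ and an integer $L$ with $\gamma L^2\ge512$. Let $\mathcal Q$ be the set of polynomials $q$ of degree at most four on $\R^n$ for which there is a nonzero $\omega(r)=\alpha r^2+\beta r^4$, with $\alpha,\beta\ge0$, such that
\[\gamma\,\omega(\|h\|_\infty)\le q(h)\le\omega(\|h\|_\infty)\qquad\forall h\in\R^n.\]
Fix one such $\omega$ for each $q$ and let $m_j=\omega(L^j)$. Write $\lfloor\cdot\rfloor$ and $\{\cdot\}$ for coordinatewise integer and fractional parts. Call $(x,z)$ \emph{$j$-close} if $\lfloor x/L^j\rfloor-\lfloor z/L^j\rfloor\equiv\nu\pmod L$ for some $\nu\in\{-1,0,1\}^n$. In that case let
\[h^j=L^j\big(\{x/L^j\}-\{z/L^j\}+\nu\big).\]
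This is the unique vector congruent to $x-z$ modulo $L^{j+1}$ with $\|h^j\|_\infty<2L^j$. If $(x,z)$ is not $j$-close, every vector congruent to $x-z$ modulo $L^{j+1}$ has $\|\cdot\|_\infty>L^j$. On $\R^n\times(\R^n\times\mathcal Q)$, define
\[\Phi_j(x;z,q):=\begin{cases}q(h^j)&\text{if $(x,z)$ is $j$-close,}\\ \gamma m_j/2&\text{otherwise.}\end{cases}\]

\begin{lemma}\label{folding}
The size of $\Phi_j-\Phi_{j-1}$ is bounded independently of $j\ge1$.
\end{lemma}
\begin{proof}
We have $0\le\Phi_j\le16m_j$ and $L^2m_{j-1}\le m_j\le L^4m_{j-1}$. Hence $\Phi_{j-1}\le\gamma m_j/32$. There are four cases.
\begin{enumerate}
\item If $(x,z)$ is not $j$-close, then $\Phi_j-\Phi_{j-1}\ge\gamma m_j/4$.
\item If it is $j$-close but not $(j-1)$-close, then $\|h^j\|_\infty>L^{j-1}$, so $\Phi_j-\Phi_{j-1}\ge\gamma m_{j-1}/2$.
\item If it is both and $h^j\ne h^{j-1}$, then $\|h^j\|_\infty\ge L^j-2L^{j-1}\ge L^j/2$. So $\Phi_j\ge\gamma m_j/16$ and $\Phi_j-\Phi_{j-1}\ge\gamma m_j/32$.
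\item If it is both and $h^j=h^{j-1}$, then $\Phi_j-\Phi_{j-1}=0$.
\end{enumerate}
Partition the domain into $L^{4n}$ rectangles according to the residues of $\lfloor x/L^{j-1}\rfloor$ and $\lfloor z/L^{j-1}\rfloor$ modulo $L^2$. These residues determine both closeness conditions. With $\xi=\{x/L^{j-1}\}$, each of $h^j$ and $h^{j-1}$ that is defined on a rectangle equals $L^{j-1}(\xi-\{z/L^{j-1}\})$ plus a constant. So the case is constant on each rectangle.

In the first three cases, $\Phi_j-\Phi_{j-1}=m_j\pi(\xi)$ for a polynomial $\pi$ determined by $(z,q)$. It lies in the compact set $\Pi$ of polynomials of degree at most four that map $Q$ into $[\gamma/(2L^4),16]$. The kernel $(\xi;\pi)\mapsto\pi(\xi)$ on $Q\times\Pi$ does not depend on $j$, and it has finite size by Lemma~\ref{local}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{upper}]
By \eqref{twosided} we can choose $\gamma$ such that $\mathcal Q$ contains all $q_t$ and $\|\cdot\|^2$. Let $J=\lceil\log_L(2R)\rceil$. Then $\kappa=\Phi_J(x;z,q_t)+\Phi_J(w;a,\|\cdot\|^2)$ on the given domain. By Lemma~\ref{folding} and telescoping, $\kappa$ is a kernel of size $O(J)$ plus
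\[\Psi:=\Phi_0(x;z,q_t)+\Phi_0(w;a,\|\cdot\|^2).\]
It remains to show that $\Psi$ has finite size on all of $\R^{2n}\times\R^{2n}$.

Partition the domain according to the residues of $\lfloor x\rfloor,\lfloor w\rfloor,\lfloor z\rfloor,\lfloor a\rfloor$ modulo $L$, and according to whether $\|t\|\le1$. On each rectangle, the second term of $\Psi$ is a positive constant or equals $\|d^0\|^2$ with $d^0=\{w\}-\{a\}+\nu'$. In either case it has finite size. If $(x,z)$ is not $0$-close, the first term is a nonnegative function of $(z,a)$ and we are done. Otherwise it is $q_t(h^0)$ with $h^0=\{x\}-\{z\}+\nu$, and three cases remain.
\begin{enumerate}
\item If $\|t\|>1$, let $\theta=t/\|t\|$ and $\sigma=1/\|t\|$. Then $q_t(h^0)=\|t\|^2(h^0)^\top H_P(\theta+\sigma h^0,\theta)h^0$. The matrix is positive definite on the compact set given by $\{x\},\{z\}\in Q$, $\|\theta\|=1$ and $\sigma\in[0,1]$. So Lemma~\ref{local} applies.
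\item If $\|t\|\le1$ and $(w,a)$ is not $0$-close, then $\Psi$ is a strictly positive polynomial in the bounded variables $\{x\}$ and $(\{z\},t)$. So Lemma~\ref{local} applies again.
\item If $\|t\|\le1$ and $(w,a)$ is $0$-close, split further according to the finitely many values of $\nu''=\lfloor z\rfloor-\lfloor a\rfloor$. Then
\[\Psi=\kappa\big(\{x\}+\nu+\nu'',\,\{w\}+\nu';\ \{z\}+\nu'',\,\{a\}\big),\]
which has finite size by Lemma~\ref{bounded}.\qedhere
\end{enumerate}
\end{proof}

\subsection{Proofs from Section~\ref{connection}}\label{proofs4}

\begin{proof}[Proof of Proposition~\ref{positive}]
If $K$ is admissible, then $(x,u,t)\in\epi(f)$ if and only if there is $z$ with $(x,z)\in\Kepi(F)$ and $(z+u,t)\in\epi(g)$. This gives \eqref{viaK} and (R1) $\Rightarrow$ (R2).

Up to a translation, $g$ is a slice of $f$. By \eqref{fstar}, for $y\in\dom(g^*)$ the function $\ip{y}{F}^*$ is a slice of $f^*$ up to a constant. Two applications of Lemma~\ref{factor} give $\size(\ip{y}{F})\le\size(f)+4$. Hence (R2) $\Rightarrow$ (R3).

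Now assume (R3), and let $K=-\hzn(g)$ be polyhedral. This cone is admissible, and by \eqref{hzn} its dual cone is the closed cone generated by $\dom(g^*)$. The $K$-epigraph is defined by the inequalities $\ip{y}{F}(x)\le\ip{y}{z}$ for finitely many $y$ in this dual cone. So it suffices to show that $\varphi=\ip{y}{F}$ is representable for each such $y$.

Write $y=\lim y_j$, where each $y_j$ is a positive multiple of a point of $\dom(g^*)$, and let $\varphi_j=\ip{y_j}{F}$. By (R3) and Lemma~\ref{factor}, after passing to a subsequence all $G_{\varphi_j}$ have factorizations in one block space $\E\neq\{0\}$. As $F$ is continuous on its closed domain, $\varphi_j$ epi-converges to $\varphi$. By Wijsman's theorem \cite[Theorem 11.34]{rockafellar}, $\varphi_j^*$ epi-converges to $\varphi^*$. So for each $v\in\dom(\varphi^*)$ there are $v_j\to v$ with $\varphi_j^*(v_j)\to\varphi^*(v)$, and then $G_{\varphi_j}(x;v_j)\to G_\varphi(x;v)$. Consider
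\[k(x;v)=\frac{G_\varphi(x;v)}{(1+|\varphi(x)|+\|x\|)(1+|\varphi^*(v)|+\|v\|)}<1.\]
On every finite rectangle, $k$ is a limit of kernels that are at most one and have factorizations in $\E$. By Lemma~\ref{rescale} and padding with zeros, their factors can be taken in the compact set $\{X\in\E_+:\tr X\le\dim\E\}$. Hence $k$ has a factorization with factors in this set on every finite rectangle. By Tychonoff's theorem it has one on its whole domain. Thus $G_\varphi$ has finite size, and so does $\varphi$ by Lemma~\ref{factor}.
\end{proof}

\end{document}
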